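\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,tcolorbox}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]

\begin{document}

\title{A Short Proof of the Rates for Underdamped Nesterov's Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nesterov's accelerated gradient method (\texttt{NAG}) with momentum $(k-1)/(k+r)$ is underdamped when $-1<r<2$. With $\gamma=(r+1)/3$, Chen, Shi and Yuan showed that its objective error is $O(k^{-2\gamma})$ and its minimal squared gradient norm is $o(k^{-2\gamma-1})$, for every step size $0<s\le 1/L$. We give a short proof of this theorem. It consists of the classical argument for $r=2$ and one application of the Cauchy--Schwarz inequality, and it needs no asymptotic expansion. The resulting objective bound holds from the first iterate, with an explicit constant independent of $r$. The same computation covers FISTA and the critical case $r=-1$.
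\end{abstract}

\section{Introduction}

Many problems in statistics and machine learning take the form
\[
\min_{x\in\mathbb R^d} f(x),
\]
where $f$ is convex and has an $L$-Lipschitz gradient. A standard method for them is \texttt{NAG}~\cite{Nes83}, which starts from $y_0=x_0$ and computes, for $k\ge1$,
\begin{equation}\label{nag}
\left\{\begin{aligned}
x_k&=y_{k-1}-s\nabla f(y_{k-1}),\\
y_k&=x_k+\frac{k-1}{k+r}\,(x_k-x_{k-1}).
\end{aligned}\right.
\end{equation}
For a composite objective $\Phi=f+g$ with $g$ convex, replacing $\nabla f$ by the proximal subgradient $G_s$ of Section~\ref{sec:not} gives FISTA~\cite{BT}.

\subsection{Motivation}

For $r\ge2$, the rate $O(k^{-2})$ has short proofs~\cite{BT,Liu}: one averages two inequalities, and the result telescopes. For $r<2$ this telescoping fails. The main theorem of Chen, Shi and Yuan~\cite[Theorem 3.1]{CSY} states that, for $r\in(-1,2)$, $\gamma=(r+1)/3$ and $0<s\le1/L$,
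\begin{equation}\label{rates}
f(y_k)-f(x^\star)=O\big(k^{-2\gamma}\big),\qquad
\min_{0\le i\le k}\|\nabla f(y_i)\|^2=o\big(k^{-2\gamma-1}\big).
\end{equation}
Their proof takes differences of a Lyapunov function that mixes several fractional powers of $k$ and $k\pm1$. This produces eight coefficient sequences. Three asymptotic expansions then determine the necessary signs beyond an unspecified index $K_0(\gamma)$.

\begin{tcolorbox}
Can the classical argument for $r=2$ be repaired directly, so that it yields both rates in~\eqref{rates}?
\end{tcolorbox}

\subsection{Overview of contribution}

\paragraph{The repair.}
The classical argument starts a step with a term $\|q_k\|^2$ and ends it with a term $\|p_k\|^2$. When $r=2$ we have $p_k=q_{k+1}$, which is why it telescopes. When $r<2$, the pair $(p_k,x_k-x^\star)$ is the image of $(q_{k+1},x_{k+1}-x^\star)$ under a $2\times2$ matrix which, in a suitable inner product, is diagonal plus skew-symmetric. Such a matrix multiplies lengths by at least its smaller diagonal entry. That entry is $1-(1-\gamma)/k$, and it determines the rate.

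\paragraph{One computation for \texttt{NAG} and FISTA.}
If progress of \texttt{NAG} is measured by $f-\frac s2\|\nabla f\|^2$, then \texttt{NAG} and FISTA satisfy the same two inequalities. So the gradient rate, the endpoint $s=1/L$ for \texttt{NAG}, and the composite case need no separate Lyapunov analysis. Table~\ref{tab} compares the two proofs.

\begin{table}[ht]
\centering
\begin{tabular}{l|c|c}
\toprule
 & Proof in \cite{CSY} & This paper\\
\midrule
Differences of fractional powers & throughout & none\\
Asymptotic sign estimates & three & none\\
Objective bound for \texttt{NAG} holds for & $k\ge K_0(\gamma)$ & $k\ge0$\\
Constant & Lyapunov value at $K_0(\gamma)$ & $9\|x_0-x^\star\|^2/(2s)$\\
FISTA and $r=-1$ & further computations & same computation\\
\bottomrule
\end{tabular}
\caption{The two proofs of the underdamped rates.}
\label{tab}
\end{table}

\subsection{Notations}\label{sec:not}

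Let $\mathcal F^0$ denote the continuous convex functions on $\mathbb R^d$, and $\mathcal F^1_L$ those with an $L$-Lipschitz gradient. The only result we quote is the textbook fact~\cite[Theorem 2.1.5]{Nes04} that, for $f\in\mathcal F_L^1$ and all $y,z$,
\begin{equation}\label{smooth}
\frac1{2L}\|\nabla f(z)-\nabla f(y)\|^2\le f(z)-f(y)-\langle\nabla f(y),z-y\rangle\le\frac L2\|z-y\|^2 .
\end{equation}
For $g\in\mathcal F^0$, define
\[
P_s(y)=\mathop{\arg\min}_{z}\Big\{g(z)+\langle\nabla f(y),z-y\rangle+\frac1{2s}\|z-y\|^2\Big\},
\qquad G_s(y)=\frac{y-P_s(y)}s .
\]
As in~\cite{CSY}, the objective is assumed to have a minimizer $x^\star$. It need not be unique. \emph{In all derivations we translate so that $x^\star=0$ and the minimum value is $0$.} Throughout,
\[
r\in[-1,2],\qquad \gamma=\frac{r+1}3\in[0,1],\qquad c=2\gamma(1-\gamma)\ge0,\qquad R=\|x_0-x^\star\|.
\]
For $r>-1$, scheme~\eqref{nag} gives $y_1=x_1$. We keep this convention for $r=-1$; see also Section~\ref{sec:crit}.

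\subsection{Related works and organization}

Su, Boyd and Cand\`es~\cite{SBC} modeled \texttt{NAG} by a differential equation. High-resolution equations and the associated gradient rates for $r\ge2$ were developed in~\cite{SDJS,CSY22,LSY}. For $r<2$, Attouch, Chbani and Riahi~\cite{ACR} found the continuous rate $O(t^{-2\gamma})$, and the preprint version of their paper proves the discrete objective rate for every exponent below $2\gamma$. Apidopoulos, Aujol and Dossal~\cite{AAD} reached the exponent $2\gamma$ for $\Phi(x_k)$. The underdamped gradient rate is due to~\cite{CSY}. Recently, Morteza~\cite{Mor} showed that underdamped continuous trajectories can be unbounded. We assume no bound on the iterates.

Several of our ingredients come from earlier work. The three-term shape of the Lyapunov function, with the coefficients $2\gamma$ and $c$, is that of~\cite{ACR}. The closest earlier argument is~\cite{AAD}, which also uses an energy with polynomial coefficients and lets it grow like $k^{2-2\gamma}$. There the increment is expanded, error terms are estimated, and a discrete Gr\"onwall lemma is applied. The averaging step is that of~\cite{BT}. The potential $f-\frac s2\|\nabla f\|^2$ is known from analyses of the optimized gradient method~\cite{PPR,AST}. The passage from a convergent series to a little-$o$ rate is as in~\cite{CSY22,CSY}. Our contribution is the cancellation in step (III) of Section~\ref{sec:nag}, which leaves no error terms to estimate, and the resulting common proof of all the discrete rates.

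Section~\ref{sec:ode} treats the continuous model. Section~\ref{sec:nag} contains the whole proof of the main theorem and does not depend on Section~\ref{sec:ode}. Sections~\ref{sec:comp} and~\ref{sec:crit} deduce the composite and critical cases, and Section~\ref{sec:end} concludes.

\section{High-resolution differential equation}\label{sec:ode}

The continuous model shows why the fractional power is best introduced last. Put $h=\gamma\sqrt s$ and $b=t+3h/2$. The equation studied in~\cite{CSY} is
\begin{equation}\label{ode}
t\ddot X+3\gamma\dot X+b\,\nabla f(Y)=0,\qquad Y=X+\sqrt s\,\dot X .
\end{equation}
We work with $t\ge t_0:=9\sqrt s$.

\begin{itemize}
\item[\textbf{(I)}] \emph{The mixed term and the distance.} Let $Q=t\dot X+2\gamma X$ and $N=\|Q\|^2+c\|X\|^2$. Then $\dot Q=(1-\gamma)\dot X-b\nabla f(Y)$. Since $t\dot X=Q-2\gamma X$,
\[
\tfrac12\dot N+b\langle\nabla f(Y),Q\rangle
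=(1-\gamma)\langle\dot X,Q+2\gamma X\rangle
=\frac{1-\gamma}t\big(\|Q\|^2-4\gamma^2\|X\|^2\big)\le\frac{1-\gamma}tN .
\]

\item[\textbf{(II)}] \emph{The potential.} Let $F=f(Y)$, $m=\frac{t-2h}{t-3h}\ge1$ and $a=mbt\ge t^2$. By~\eqref{ode}, $Q=2\gamma Y+m\big(t\dot Y+\sqrt s\,b\nabla f(Y)\big)$. Convexity therefore gives
\[
b\langle\nabla f(Y),Q\rangle\ge2\gamma bF+a\dot F+\sqrt s\,t^2\|\nabla f(Y)\|^2 .
\]
Since $t\ge9h$,
\[
\frac{t\dot a}a=2-\frac{3h}{2t+3h}-\frac{ht}{(t-2h)(t-3h)}\le2-\frac{2h}{t-2h}=\frac2m .
\]
Thus $\dot a\le2b$, and so $\dot a-2\gamma b\le(2-2\gamma)a/t$.
\end{itemize}
Together these give $\frac d{dt}(aF+\frac12N)\le\frac{2-2\gamma}t(aF+\frac12N)-\sqrt s\,t^2\|\nabla f(Y)\|^2$. Hence $\mathcal V=t^{2\gamma-2}(aF+\frac12N)$, which is the continuous Lyapunov function of~\cite{CSY}, satisfies
\begin{equation}\label{dV}
\dot{\mathcal V}\le-\sqrt s\,t^{2\gamma}\|\nabla f(Y)\|^2 .
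\end{equation}

\begin{theorem}\label{thm:ode}
Let $f\in\mathcal F^1_L$ and $\gamma\in[0,1]$. Every solution of~\eqref{ode} satisfies\footnote{Theorems 2.1 and 5.1 of \cite{CSY} display the limit without the minimum. Table 2 and the argument in that paper concern the minimum, and that is the version proved here.}
\[
f(Y(t))-f(x^\star)\le\frac{\mathcal V(t_0)}{t^{2\gamma}}\quad(t\ge t_0),\qquad
\lim_{t\to\infty}t^{2\gamma+1}\min_{t_0\le u\le t}\|\nabla f(Y(u))\|^2=0 .
\]
\end{theorem}

\begin{proof}
By~\eqref{dV}, $t^{2\gamma}F\le\mathcal V(t)\le\mathcal V(t_0)$, and $u^{2\gamma}\|\nabla f(Y(u))\|^2$ is integrable on $[t_0,\infty)$. Its integral over $[t/2,t]$ therefore tends to $0$. For $t\ge2t_0$, this integral is at least $(t/2)^{2\gamma+1}$ times the minimum in the statement.
\end{proof}

\section{Underdamped Nesterov's acceleration}\label{sec:nag}

Let $0<s\le1/L$. We build the discrete Lyapunov function in three steps.

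\begin{itemize}
\item[\textbf{(I)}] \emph{The potential.} Write $z^+=z-s\nabla f(z)$ and $\varphi(z)=2sf(z)-s^2\|\nabla f(z)\|^2$. Since $s\le1/L$, the left inequality in~\eqref{smooth} gives
\begin{align}
2sf(y)&\le2sf(z)+2s\langle\nabla f(y),y-z\rangle-s^2\|\nabla f(y)-\nabla f(z)\|^2\notag\\
&=\varphi(z)+\|y-z^+\|^2-\|y^+-z^+\|^2 .\label{coco}
\end{align}
Taking $y=0$ shows that $\varphi\ge0$. So $2sf(y_k)$ is the sum of the nonnegative numbers
\[
w_{k+1}=\varphi(y_k)\qquad\text{and}\qquad e_k=s^2\|\nabla f(y_k)\|^2 .
\]
Taking $y=y_k$ in~\eqref{coco}, first with $z=y_{k-1}$ and then with $z=0$, we get
\begin{equation}\label{two}
\begin{aligned}
w_{k+1}+e_k&\le w_k+\|y_k-x_k\|^2-\|x_{k+1}-x_k\|^2&&(k\ge1),\\
w_{k+1}+e_k&\le\|y_k\|^2-\|x_{k+1}\|^2&&(k\ge0).
\end{aligned}
\end{equation}

\item[\textbf{(II)}] \emph{The mixed term.} Let $k\ge2$ and $\theta=2\gamma/(k+r)\in[0,1]$. Average the two lines of~\eqref{two} with weights $1-\theta$ and $\theta$. Because $\|y_k-z\|^2-\|x_{k+1}-z\|^2$ is affine in $z$, the result is
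\[
w_{k+1}+e_k\le(1-\theta)w_k+\|y_k-z\|^2-\|x_{k+1}-z\|^2,\qquad z=(1-\theta)x_k .
\]
Set
\begin{align*}
q_k&:=(k+r)(y_k-z)=(k-1)(x_k-x_{k-1})+2\gamma x_k,\\
p_k&:=(k+r)(x_{k+1}-z)=(k-1+\gamma)(x_{k+1}-x_k)+2\gamma x_{k+1}.
\end{align*}
Multiplying by $(k+r)^2$ and using $(k+r)^2(1-\theta)=(k-1+2\gamma)^2-\gamma^2$, we obtain
\begin{equation}\label{classical}
(k+r)^2(w_{k+1}+e_k)+\|p_k\|^2\le(k-1+2\gamma)^2w_k+\|q_k\|^2 .
\end{equation}

\item[\textbf{(III)}] \emph{The distance.} Let $N_k=\|q_k\|^2+c\|x_k\|^2$ and $\rho_k=(k-1+\gamma)/k\in(0,1]$. Substituting $x_{k+1}-x_k=(q_{k+1}-2\gamma x_{k+1})/k$ gives
\[
p_k=\rho_k\,q_{k+1}+\frac ck\,x_{k+1},\qquad
x_k=-\frac1k\,q_{k+1}+\Big(1+\frac{2\gamma}k\Big)x_{k+1}.
\]
The cross terms now cancel:
\[
\langle p_k,q_{k+1}\rangle+c\langle x_k,x_{k+1}\rangle
=\rho_k\|q_{k+1}\|^2+c\Big(1+\frac{2\gamma}k\Big)\|x_{k+1}\|^2\ge\rho_kN_{k+1}.
\]
By Cauchy--Schwarz, the left side is at most $(\|p_k\|^2+c\|x_k\|^2)^{1/2}N_{k+1}^{1/2}$. Hence $\|p_k\|^2+c\|x_k\|^2\ge\rho_k^2N_{k+1}$. Adding $c\|x_k\|^2$ to both sides of~\eqref{classical} yields
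\begin{equation}\label{key}
(k+r)^2(w_{k+1}+e_k)+\rho_k^2N_{k+1}\le(k-1+2\gamma)^2w_k+N_k .
\end{equation}
\end{itemize}
The Lyapunov function is the right side of~\eqref{key}, rescaled:
\begin{equation}\label{lyap}
\mathcal E(k)=(k-1)^{2\gamma-2}\big[(k-1+2\gamma)^2w_k+N_k\big]\ge0,\qquad k\ge2 .
\end{equation}

\begin{theorem}\label{thm:main}
Let $f\in\mathcal F_L^1$, $r\in[-1,2]$ and $0<s\le1/L$. The iterates of \texttt{NAG} satisfy
\begin{equation}\label{main1}
f(y_k)-f(x^\star)\le\frac{9R^2}{2s(k+2)^{2\gamma}}\quad(k\ge0),\qquad
\sum_{k=2}^\infty(k+2)^{2\gamma}\|\nabla f(y_k)\|^2\le\frac{9R^2}{s^2},
\end{equation}
and
\begin{equation}\label{main2}
\lim_{k\to\infty}k^{2\gamma+1}\min_{0\le i\le k}\|\nabla f(y_i)\|^2=0 .
\end{equation}
\end{theorem}

\begin{proof}
Let $k\ge2$. We have $k\rho_k=(1-\gamma)(k-1)+\gamma k$ and $k+r=(1-\gamma)(k-1)+\gamma(k+2)$. The weighted AM--GM inequality therefore gives
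\[
(k-1)^{\gamma-1}\rho_k\ge k^{\gamma-1},\qquad (k-1)^{\gamma-1}(k+r)\ge(k+2)^\gamma .
\]
Also $k+r=k\rho_k+2\gamma\ge\rho_k(k+2\gamma)$. Multiplying~\eqref{key} by $(k-1)^{2\gamma-2}$, we obtain both
\begin{equation}\label{descent}
\mathcal E(k+1)+(k+2)^{2\gamma}e_k\le\mathcal E(k)
\qquad\text{and}\qquad
(k+2)^{2\gamma}(w_{k+1}+e_k)\le\mathcal E(k).
\end{equation}
So $\mathcal E$ is nonincreasing, and
\begin{equation}\label{final}
w_{k+1}+e_k\le\frac{\mathcal E(2)}{(k+2)^{2\gamma}}\quad(k\ge2),\qquad
\sum_{k=2}^\infty(k+2)^{2\gamma}e_k\le\mathcal E(2).
\end{equation}
Since the series converges,
\begin{equation}\label{tail}
\Big(\frac k2\Big)^{2\gamma+1}\min_{0\le i\le k}e_i\le\sum_{i=\lceil k/2\rceil}^k(i+2)^{2\gamma}e_i\longrightarrow0 .
\end{equation}
As $w_{k+1}+e_k=2sf(y_k)$, this proves both rates in~\eqref{rates}, and in particular~\eqref{main2}.

It remains to make the constant explicit. Since $y_0=x_0$ and $y_1=x_1$, the cases $k=0,1$ of~\eqref{two} show that $w_1+e_0$ and $w_2+e_1$ are at most $R^2$. This gives the objective bound for $k=0,1$. The same cases show that $\|x_2-x_1\|^2$ and $\|x_2\|^2$ are at most $R^2-w_2$. By the triangle inequality, $\|q_2\|^2\le(1+2\gamma)^2(R^2-w_2)$. Hence
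\[
\mathcal E(2)\le\big[(1+2\gamma)^2+c\big]R^2=(1+6\gamma+2\gamma^2)R^2\le9R^2,
\]
and~\eqref{main1} follows from~\eqref{final}.
\end{proof}

Theorem~\ref{thm:main} gives the rates of~\cite[Theorem 3.1]{CSY} for the same iterates and the full range of $r$ and $s$. The constant in that paper is the value of its own Lyapunov function at $K_0(\gamma)$. A bound of that form also follows from~\eqref{descent}, with any starting index: $f(y_k)-f(x^\star)\le\mathcal E(K)/\big(2s(k+2)^{2\gamma}\big)$ whenever $k\ge K\ge2$.

\section{Generalization to composite optimization}\label{sec:comp}

After step (I), the argument used only the momentum rule, the inequalities~\eqref{two}, and $w_k,e_k\ge0$. It is therefore enough to verify~\eqref{two} for FISTA. The point $x_{k+1}=P_s(y_k)$ minimizes
\[
M(z)=2s\big[f(y_k)+\langle\nabla f(y_k),z-y_k\rangle+g(z)\big]+\|z-y_k\|^2 .
\]
Since $M$ is $2$-strongly convex, $M(x_{k+1})+\|x_{k+1}-z\|^2\le M(z)$ for all $z$. Bound $M(z)$ from above by the convexity of $f$, and $M(x_{k+1})$ from below by the right inequality in~\eqref{smooth}. This gives the proximal inequality of~\cite{BT} in the sharper form used in~\cite{LSY}:
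\[
2s\Phi(x_{k+1})+(1-sL)s^2\|G_s(y_k)\|^2\le2s\Phi(z)+\|y_k-z\|^2-\|x_{k+1}-z\|^2 .
\]
The choices $z=x_k$ and $z=0$ are exactly~\eqref{two}, with
\[
w_k=2s\Phi(x_k)\ge0,\qquad e_k=(1-sL)s^2\|G_s(y_k)\|^2\ge0 .
\]
Thus~\eqref{final}, \eqref{tail} and the estimates for the first two steps apply unchanged. This proves the following explicit form of~\cite[Theorem 4.1]{CSY}.

\begin{theorem}\label{thm:fista}
Let $f\in\mathcal F_L^1$, $g\in\mathcal F^0$ and $r\in[-1,2]$. For $0<s\le1/L$, the iterates of FISTA satisfy
\[
\Phi(x_k)-\Phi(x^\star)\le\frac{9R^2}{2s(k+1)^{2\gamma}}\qquad(k\ge1).
\]
For $0<s<1/L$, they also satisfy
\[
\sum_{k=2}^\infty(k+2)^{2\gamma}\|G_s(y_k)\|^2\le\frac{9R^2}{s^2(1-sL)},\qquad
\lim_{k\to\infty}k^{2\gamma+1}\min_{0\le i\le k}\|G_s(y_i)\|^2=0 .
\]
\end{theorem}

\section{The critical case}\label{sec:crit}

The theorems above already include $r=-1$, that is, $\gamma=0$. In this case the first momentum coefficient in~\eqref{nag} is $0/0$. We have read it as $0$, while~\cite[Section 5]{CSY} reads it as $1$. The choice affects only the constants, because~\eqref{final} and~\eqref{tail} were derived from the momentum rule for $k\ge2$ alone. So we also recover~\cite[Theorems 5.2 and 5.3]{CSY}.

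\begin{theorem}
Let $f\in\mathcal F_L^1$, $g\in\mathcal F^0$, $r=-1$ and $0<s\le1/L$, and let $y_1$ be arbitrary. For \texttt{NAG}, the values $f(y_k)$ are bounded and $k\min_{i\le k}\|\nabla f(y_i)\|^2\to0$. For FISTA, the values $\Phi(x_k)$ are bounded, and $k\min_{i\le k}\|G_s(y_i)\|^2\to0$ if $s<1/L$.
\end{theorem}

\section{Conclusion and discussion}\label{sec:end}

Once the distance term is included, underdamping costs the classical argument at most a factor $\rho_k^{-2}$ at step $k$. These factors accumulate to $O(k^{2-2\gamma})$. This turns the exponents $2$ and $3$ of the critically damped method into $2\gamma$ and $2\gamma+1$. The proof uses neither compactness nor the dimension, so it holds in any real Hilbert space. It shows that $\mathcal E(k)$ converges but does not identify the limit. In particular, it does not address the question raised in~\cite{CSY} of whether the objective rate improves to $o(k^{-2\gamma})$.

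\end{document}
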